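\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Price floors in balancing markets with energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taylor, Mathieu, Callaway, and Poolla modeled storage in balancing markets as a game in which firms commit capacities and then bid prices. They found that energy pricing, longer market horizons, and lower leakage reduce prices. We give limits on such reductions for two storages with a common leakage rate and a common initial fraction of charge.

For every horizon and imbalance distribution, the average price in a pure capacity equilibrium is at least $2/5$ of the price of generator reserves. The floor is $(2+\sqrt2)/6$ if the imbalances have a joint density, and $3/4$ if the firms also have equal opportunity costs. All three constants are optimal, and no distribution-free floor exists with three or more firms. For fixed capacities, lossless half-charged storages, and independent, identically distributed symmetric imbalances, no horizon can bring expected prices below one third of their single-period values. This constant is optimal as well.
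\end{abstract}

\section{Introduction}
Storage that absorbs energy imbalances has almost no marginal cost, so the price it charges depends mostly on how hard it has to compete. Taylor, Mathieu, Callaway, and Poolla \cite{TMCP} studied this with a two-stage game. Firms commit capacities and then bid prices, which stay in force over a sequence of random imbalances. Generator reserves cap the bids at $R$. Their analysis and numerical examples point to two ways of lowering prices:
\begin{itemize}
\item paying for absorbed energy, since firms that are paid for capacity bid $R$, and
\item lengthening the market horizon or reducing leakage, which raises the value of being dispatched first.
\end{itemize}
In this paper we ask how far these measures can go. The capacity results of \cite{TMCP} cover a single period, and its dynamic comparisons hold capacities fixed. They therefore leave open whether the measures, separately or together, can bring a duopoly close to marginal cost.

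The single-period game has been studied extensively. Acemoglu, Bimpikis, and Ozdaglar \cite{ABO} give tight welfare bounds under deterministic demand, where the equilibrium price is $R$. Reynolds and Wilson \cite{RW} show that random demand leads to asymmetric capacities. Closest to our setting, de Frutos and Fabra \cite{dFF} and Fabra, von der Fehr, and de Frutos \cite{FFF} characterize capacity equilibria under random inelastic demand, and the latter compare auction formats. The first-order conditions we use are the multi-period versions of theirs and of those in \cite{TMCP}. Ireland \cite{Ireland} and McAfee \cite{McAfee} let firms choose how many consumers to reach before pricing, and find that the smaller firms choose half the reach of the largest. Their revenues correspond to one exponentially distributed imbalance, and our constant $3/4$ can be read off from that example. Recent worst-case results for strategic batteries \cite{ABBX,JNS} bound the welfare lost when batteries choose arbitrage quantities. We are not aware of earlier distribution-free price floors for the two-stage game, even with one period, or of any bound on the effect of the horizon.

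Section~\ref{model} describes the model. In Section~\ref{pricing}, we summarize the dynamics by one concave function and show that, for lossless half-charged storages facing imbalances with independent fair signs, the horizon lowers prices by at most a factor of three. In Section~\ref{capacity}, we find the optimal price floors for pure capacity equilibria over any horizon. We also give weaker floors for mixed capacities and unequal leakage, and an example in which a third firm removes the floor. Section~\ref{analysis} interprets the results for market design. The proofs are in the appendix.

\section{Storage and the balancing market}\label{model}
We use the model of \cite{TMCP}, and write $[X]_Y^Z=\min\{\max\{X,Y\},Z\}$ and $X^+=\max\{X,0\}$.

\subsection{Physical model}
There are periods $t=0,\dots,T$. A storage with capacity $S$ starts with charge $q^0=\theta S$ and retains a fraction $\alpha$ of its charge between periods, where $\alpha,\theta\in[0,1]$. When offered the imbalance $b^t$, it absorbs $X^t$ according to
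\[
X^t=[b^t]_{-\alpha q^t}^{S-\alpha q^t},\qquad q^{t+1}=\alpha q^t+X^t.
\]
Its \textit{throughput} is $v(S;b)=\sum_{t=0}^T|X^t|$. The system imbalances $B=(B^0,\dots,B^T)$ have an arbitrary joint distribution. We call
\[
V(S)=\E\, v(S;B)
\]
the \textit{throughput curve}, and assume that it is not identically zero. Except in Theorem~\ref{robust}(2), all firms have the same $\alpha$ and $\theta$, as in the numerical examples of \cite{TMCP}.

\subsection{Market model}
The firms simultaneously commit capacities $S_i\ge0$ at opportunity costs $\gamma_iS_i$, where $\gamma_i>0$. They observe the capacities and simultaneously bid prices $p_i\in[0,R]$ for the whole horizon. In each period, the cheapest storage is offered $B^t$, the next is offered what remains, and so on. Generators take the rest. Ties among storages are settled by one uniformly random ordering. Each firm is paid its bid times its throughput.

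Let $\pi_i$ be firm $i$'s expected revenue in the price equilibrium. A \textit{capacity equilibrium} is a Nash equilibrium of the game with payoffs $\psi_i=\pi_i-\gamma_iS_i$. It is \textit{pure} if the capacities are deterministic; the bids are in general still random.

\section{Bounds on price and capacity competition}
Until Theorem~\ref{three} there are two firms.

\subsection{Price-setting stage}\label{pricing}
The horizon, the leakage, and the imbalance distribution affect the game only through $V$.

\begin{lemma}\label{curve}
A storage of capacity $s$ dispatched after storages of total capacity $z$ has expected throughput $V(z+s)-V(z)$. The function $V$ is continuous, nondecreasing, and concave, and $V(0)=0$. If $B$ has a joint density, then $V$ is continuously differentiable on $(0,\infty)$.
\end{lemma}

For $\alpha=1$, the first statement is a form of the composition rule for play operators in hysteresis theory \cite{BS}. Label the firms so that $S_1\ge S_2$, suppose $S_1>0$, and set
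\[
x=V(S_1),\qquad y=V(S_2),\qquad w=V(S_1+S_2),\qquad \lambda=\frac{w-y}{x}.
\]
Then $y\le x\le w\le x+y$ and $0\le\lambda\le1$. Either firm gains $x+y-w$ by being dispatched first, so the pricing game is the duopoly of Narasimhan \cite{Nar}. We quote its solution, which is also Theorem~1 of \cite{TMCP}.

\begin{lemma}[\cite{Nar,TMCP}]\label{price}
The equilibrium revenues are $\pi_1=R\lambda x$ and $\pi_2=R\lambda y$. If $0<\lambda<1$, the equilibrium is unique, and the bids have distribution functions
\[
\Upsilon_2(p)=\frac{1-\lambda R/p}{1-\lambda},\qquad \Upsilon_1(p)=\frac yx\,\Upsilon_2(p),\qquad \lambda R\le p<R,
\]
with firm 1's remaining mass at $R$. If $\lambda\in\{0,1\}$, each firm with positive capacity bids $\lambda R$.
\end{lemma}

We measure prices by the lowest bid $\lambda R$, the expected bids $\rho_1$ and $\rho_2$ used in \cite{TMCP}, and the \textit{average price} per unit of absorbed energy,
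\begin{equation}\label{P}
P=\frac{\pi_1+\pi_2}{w}=R\Big(1-\frac yw\Big)\Big(1+\frac yx\Big).
\end{equation}

Say that $B$ has \textit{fair signs} if $B^t=\varepsilon^t\beta^t$, where the $\varepsilon^t$ are independent and uniform on $\{-1,1\}$, and the magnitudes $\beta^t\ge0$ are identically distributed and jointly independent of the signs. The magnitudes may depend on one another in any way. Every independent, identically distributed (i.i.d.) symmetric sequence has fair signs.

\begin{theorem}\label{horizon}
Let $\alpha=1$ and $\theta=1/2$, and let $B$ have fair signs. For all fixed capacities $S_1\ge S_2>0$ and every horizon $T$,
\[
\lambda(T)\ge\frac{\lambda(0)}3,\qquad P(T)\ge\frac{P(0)}3,\qquad \rho_i(T)\ge\frac{\rho_i(0)}3,\quad i=1,2.
\]
The constant $1/3$ cannot be increased in any of these inequalities, even for i.i.d. symmetric imbalances and $S_1=S_2$.
\end{theorem}

The proof tracks the product of the two storages' deviations from half charge. Whenever the storage dispatched second expects less than a third of its single-period throughput, this product falls in expectation by a proportional amount. A correlation inequality shows that its mean is never negative.

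\subsection{Capacity-setting stage}\label{capacity}
A firm can soften price competition by withholding capacity. The next result gives the exact price levels that this option guarantees.

\begin{theorem}\label{floor}
For any $T$, $\alpha$, $\theta$, and distribution of $B$, every pure capacity equilibrium with $S_1\ge S_2$ and $S_1>0$ has the following properties.
\begin{enumerate}
\item $P\ge\frac25R$.
\item If $B$ has a joint density, then $P\ge\frac{2+\sqrt2}{6}R\approx0.569R$.
\item If $B$ has a joint density and $\gamma_1\le\gamma_2$, then $P\ge\frac34R$, and no bid is below $R/2$.
\end{enumerate}
None of these constants can be increased. In part 1 this is so even if $\gamma_1=\gamma_2$.
\end{theorem}

The first two constants are approached by specially built single-period markets. The third is approached for every horizon and leakage rate, by a broad class of distributions that includes the i.i.d. Gaussian imbalances of \cite{TMCP}.

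\begin{theorem}\label{cheap}
Fix $T$, $\alpha$, and $\theta$. Suppose that $B$ has a joint density, that $\E\sum_t|B^t|<\infty$, and that $B^0$ is unbounded above and below. Let $\gamma_1=\gamma_2=\gamma$. A pure capacity equilibrium exists for all sufficiently small $\gamma$. Along any choice of pure capacity equilibria, as $\gamma\to0$,
\[
P\to\frac34R,\qquad \lambda\to\frac12,\qquad \rho_1\to\frac{1+\ln2}{2}R,\qquad \rho_2\to R\ln 2.
\]
\end{theorem}

A floor persists when capacities are randomized, and when the storages use different technologies. We do not know the optimal constants in these two cases.

\begin{theorem}\label{robust}
Let $T$ and the distribution of $B$ be arbitrary.
\begin{enumerate}
\item With common $\alpha$ and $\theta$, every mixed capacity equilibrium satisfies $\E[\pi_1+\pi_2]\ge\frac6{17}R\,\E V(S_1+S_2)$, where the expectations are over the capacities.
\item Let firm $i$ have its own parameters $\alpha_i,\theta_i$ and throughput curve $V_i$. In any subgame-perfect equilibrium with pure capacities and $V_1(S_1),V_2(S_2)>0$, both bids are almost surely at least $R/8$.
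\end{enumerate}
\end{theorem}

The restriction to two firms, however, is essential.

\begin{theorem}\label{three}
For every $N\ge3$ and $\epsilon>0$, there is a single-period market with $N$ firms, equal opportunity costs, and a two-valued imbalance that has a subgame-perfect equilibrium with pure capacities and average price below $\epsilon R$.
\end{theorem}

\section{Implications for electricity markets}\label{analysis}
\subsection{Market horizon and leakage}
The expected bids plotted in \cite[Section 4.1]{TMCP} level off as the horizon grows. For the half-charged storages considered there, Theorem~\ref{horizon} shows that they cannot level off below a third of their initial values, whatever the capacities and whatever symmetric distribution replaces the Gaussian.

The independence of the signs matters. Take $\alpha=1$, $\theta=1/2$, and $S_1=S_2=1$, and let $B^t$ alternate between $1$ and $-1$ from a random initial sign. After period zero the cheaper storage absorbs everything, so $\lambda(T)=1/(2T+1)$. Serial dependence can thus produce reductions that no horizon achieves with fair signs.

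When capacities are strategic, the firms can offset the dynamic effects. In the setting of Theorem~\ref{cheap}, the smaller firm chooses a capacity whose stand-alone throughput is about half of the attainable total. The horizon and leakage determine how much capacity this takes, but they have no effect on the limiting prices.

\subsection{Energy versus capacity payments}
Under capacity pricing, firms charge the full reservation price \cite{ABO,TMCP}. By Theorem~\ref{floor}, two firms with equal costs that face imbalances with a density give a discount of at most $25\%$ under energy pricing, in any pure capacity equilibrium.

This applies to the half-normal example in \cite[Section 4.2]{TMCP}, where an average price near $R/4$ is inferred by dividing profit by committed capacity. That ratio is not the price of energy. With equal costs, no firm in the example ever bids below $R/2$, and the operator pays on average at least $3R/4$ per unit absorbed.

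\section{Conclusion and future work}
Our results limit both design recommendations of \cite{TMCP} for a duopoly with a common storage technology.
\begin{itemize}
\item In pure capacity equilibria, energy pricing leaves the average price at or above $2R/5$, and at or above $3R/4$ with a density and equal costs, for every horizon and leakage rate.
\item With fixed capacities, fair signs, and lossless half-charged storages, the horizon is worth at most a factor of three.
\end{itemize}
Several questions remain. The optimal constant for mixed capacity equilibria lies between $6/17$ and $2/5$. Theorem~\ref{three} uses a discrete imbalance, so a floor depending on $N$ might hold with a density and equal costs. We have also not bounded the effect of leakage when capacities are fixed.

\section*{Appendix}
We scale prices and costs so that $R=1$. We begin with a technical lemma. Its lower bound is essentially the monotonicity lemma in the appendix of \cite{TMCP}.

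\begin{lemma}\label{mono}
If $\tilde b^t$ lies between $0$ and $b^t$ for every $t$, then
\[
0\le v(S;b)-v(S;\tilde b)\le2\sum_t|b^t-\tilde b^t|.
\]
\end{lemma}

\begin{proof}
By changing one coordinate at a time, we may assume that the sequences differ only in period $k$. Then $e=|X^k|-|\tilde X^k|$ lies in $[0,|b^k-\tilde b^k|]$. Let $\delta^t=|q^t-\tilde q^t|$, so that $\delta^{k+1}=e$. The map $q\mapsto[\alpha q+b^t]_0^S$ is nondecreasing and $\alpha$-Lipschitz. Hence, for $t>k$,
\[
|X^t-\tilde X^t|=\alpha\delta^t-\delta^{t+1}\le\delta^t-\delta^{t+1}.
\]
These differences sum to at most $e$, so $v(S;b)-v(S;\tilde b)\in[0,2e]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{curve}]
For $l_1,l_2,h_1,h_2\ge0$,
\[
[b]_{-l_1}^{h_1}+\big[b-[b]_{-l_1}^{h_1}\big]_{-l_2}^{h_2}=[b]_{-l_1-l_2}^{h_1+h_2},
\]
and both summands lie between $0$ and $b$. Since $\alpha$ and $\theta$ are common, induction on $t$ shows that consecutive storages have the same total charge and total throughput as one storage with their combined capacity. A storage of capacity $s$ behind capacity $z$ therefore has throughput $v(z+s;b)-v(z;b)$.

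This quantity lies in $[0,(T+1)s]$, so $v(\cdot\,;b)$ is nondecreasing and $(T+1)$-Lipschitz. Increasing $z$ amounts to inserting another storage, which moves each residual imbalance toward zero. By Lemma~\ref{mono}, the quantity is nonincreasing in $z$. Thus $v(\cdot\,;b)$ is concave, and $V$ inherits all three properties.

Finally, fix $S>0$. We have $v(S;rb)=r\,v(S/r;b)$ for $r>0$, and a concave function has countably many kinks. So each ray from the origin contains only countably many $b$ for which $v(\cdot\,;b)$ has a kink at $S$. By integration in polar coordinates, these $b$ form a null set. If $B$ has a density, dominated convergence shows that $V$ is differentiable at $S$. A differentiable concave function has a continuous derivative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{horizon}]
Write $V_T,x_T,y_T,w_T$ for the quantities at horizon $T$. Note that $V_0(S)=\E\min\{\beta^0,S/2\}$.

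\textit{The storage dispatched first.} If its charge is $S/2+a$ and the next magnitude is $\beta$, then its expected throughput in that period is
\[
\tfrac12\min\{\beta,S/2-a\}+\tfrac12\min\{\beta,S/2+a\}\le\min\{\beta,S/2\}.
\]
Therefore
\begin{equation}\label{first}
V_T(S)\le(T+1)V_0(S).
\end{equation}

\textit{The storage dispatched second.} We show that
\begin{equation}\label{second}
w_T-y_T\ge\tfrac13(T+1)(w_0-y_0).
\end{equation}
Dispatch firm 2 first, so that the left side is firm 1's expected throughput. Let $A=S_2/2$ and $C=S_1/2\ge A$. Let $a\in[-A,A]$ and $c\in[-C,C]$ be the deviations of firms 2 and 1 from half charge. For the imbalance $\pm\beta$, the magnitudes passed on by firm 2 and absorbed by firm 1 are
\[
e_\pm=(\beta\pm a-A)^+,\qquad f_\pm=\min\{e_\pm,C\mp c\}.
\]
The new deviations are $a_\pm=a\pm(\beta-e_\pm)$ and $c_\pm=c\pm f_\pm$. Since $f_\pm>0$ implies $a_\pm=\pm A$,
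\[
D:=a_+c_++a_-c_--2ac=c(e_--e_+)+A(f_++f_-).
\]
Using $A\le C$, we obtain
\[
3(f_++f_-)-\frac DC\ \ge\ 2(f_++f_-)+\frac cC(e_+-e_-).
\]
The right side is concave in $c$, so its minimum is at $c=\pm C$. At $c=C$ it equals $\min\{e_++e_-,\,4C+e_+-e_-\}$, and at $c=-C$ the roles of $e_+$ and $e_-$ are exchanged. Now $e_++e_-\ge2(\beta-A)^+$ by convexity, and $|e_+-e_-|\le2A\le2C$. Hence
\[
3\,\frac{f_++f_-}{2}-\frac{D}{2C}\ \ge\ \min\{(\beta-A)^+,C\}.
\]
Given all magnitudes and the earlier signs, $(f_++f_-)/2$ is firm 1's expected throughput in the period, and $D/2$ is the expected change in $ac$. The right side has expectation $w_0-y_0$. Summing over the periods, starting from $a^0=c^0=0$, gives
\[
3(w_T-y_T)\ \ge\ (T+1)(w_0-y_0)+\frac1C\,\E\big[a^{T+1}c^{T+1}\big].
\]
The updates
\[
a'=[a+b]_{-A}^A,\qquad c'=\big[c+(a+b)-[a+b]_{-A}^A\big]_{-C}^C
\]
are odd and coordinatewise nondecreasing in $(a,c,b)$. Given the magnitudes, $a^{T+1}$ and $c^{T+1}$ are therefore nondecreasing functions of the signs, and each has mean zero. Harris's inequality \cite{Harris} states that bounded nondecreasing functions of independent random variables have nonnegative covariance. So the last expectation is nonnegative, which proves (\ref{second}).

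\textit{Prices.} If $\lambda(0)=0$ there is nothing to prove. Otherwise let $k=y/(w-y)$. By (\ref{first}) and (\ref{second}), $\lambda(T)\ge\lambda(0)/3$ and $k(T)\le3k(0)$. The price $P=(1+k\lambda)/(1+k)$ is nondecreasing in $\lambda$ and nonincreasing in $k$, so
\[
P(T)\ge\frac{1+k(0)\lambda(0)}{1+3k(0)}\ge\frac{P(0)}3.
\]
Lemma~\ref{price} gives $\rho_2=\lambda\ln(1/\lambda)/(1-\lambda)$, interpreted as $1$ at $\lambda=1$. This is nondecreasing in $\lambda$ because $\Upsilon_2$ is nonincreasing in $\lambda$. Also $\rho_1=1-(y/x)(1-\rho_2)$, and $1-\lambda\le y/x\le1$. Hence
\[
\lambda\ln(1/\lambda)\le\rho_2\le\rho_1\le\lambda\big(1+\ln(1/\lambda)\big).
\]
Because $\ln3>1$,
\[
\rho_1(T)\ge\rho_2(T)\ge\frac{\lambda(0)}3\ln\frac3{\lambda(0)}\ge\frac{\rho_1(0)}3\ge\frac{\rho_2(0)}3.
\]

\textit{Optimality.} Let $S_1=S_2=1$ and $0<\eta<1/2$. Let the magnitudes be i.i.d., equal to $1$ with probability $r=\eta^{3/2}$ and to $\eta$ otherwise. Put $\sigma^2=\E[(\beta^0)^2]\le r+\eta^2$. As $\eta\to0$,
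\[
\lambda(0)=\frac{r/2}{r/2+(1-r)\eta}\sim\frac r{2\eta}\to0.
\]
Consider a single storage of capacity $S$, with deviation $a^t$ from half charge and unabsorbed magnitude $e^t=|B^t|-|X^t|$. Then
\[
(a^t+B^t)^2=(a^{t+1})^2+Se^t+(e^t)^2.
\]
Let $\langle\cdot\rangle$ denote the expectation averaged over $t=0,\dots,T$, and let $\ell_S=\langle e\rangle=\E\beta^0-V_T(S)/(T+1)$. Summing gives the usual second-moment identity for a reflected walk,
\begin{equation}\label{moment}
S\ell_S+\langle e^2\rangle=\sigma^2-\frac{\E[(a^{T+1})^2]}{T+1}.
\end{equation}
For $S=2$, the bound $e^t\le1$ yields $\ell_2\ge\sigma^2/3-O(1/T)$.

For $S=1$, let $d^t$ be the distance of the charge from $\{0,1\}$. An imbalance of magnitude one leaves $d^t$ or $1-d^t$ unabsorbed with equal probability, so $\E[(e^t)^2]\ge r(1/2-\E d^t)$. It also resets the distance to zero, while an imbalance of magnitude $\eta$ raises the expected squared distance by at most $\eta^2$. Thus
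\[
\E[(d^{t+1})^2]\le(1-r)\big(\E[(d^t)^2]+\eta^2\big),
\]
and $\limsup_t\E d^t\le\eta/\sqrt r$. By (\ref{moment}),
\[
\limsup_{T\to\infty}\,(\ell_1-\ell_2)\le\tfrac23\sigma^2-\tfrac r2+\eta\sqrt r\le\tfrac r6+\eta^2+\eta\sqrt r=\tfrac r6(1+o(1)).
\]
Moreover, $\E\beta^0-\ell_1\ge\E\beta^0-\sigma^2=\eta(1+o(1))$. Since $\lambda(T)=(\ell_1-\ell_2)/(\E\beta^0-\ell_1)$, we can choose $T=T(\eta)$ so that $\lambda(T)/\lambda(0)\to1/3$. With equal capacities and $\lambda\to0$, we have $P\sim2\lambda$ and $\rho_1=\rho_2\sim\lambda\ln(1/\lambda)$. Their ratios therefore tend to $1/3$ too.
\end{proof}

The remaining proofs use two observations. First, by Lemma~\ref{price}, a firm with capacity $t$ facing capacity $s>0$ has revenue
\begin{equation}\label{rev}
\Pi(t,s)=\begin{cases}V(t)\,\big(V(s+t)-V(t)\big)/V(s),& t\le s,\\ V(s+t)-V(s),& t\ge s.\end{cases}
\end{equation}
The first line is at most $V(s+t)^2/(4V(s))$. Since $V$ is nondecreasing, $\Pi(t,s)\ge u(V(t),V(s))$, where
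\[
u(z,k)=\begin{cases}z(1-z/k),& z<k,\\ z-k,& z\ge k.\end{cases}
\]
This lower bound also holds for $s=0$.

Second, let $V$ be any concave, nondecreasing, eventually constant function with $V(0)=0$ and $0<V'(0)<\infty$. Take $T=0$, $\theta=0$, and $B^0\ge0$ with $\Pr(B^0>t)=V'(t)/V'(0)$, using right derivatives. This market has throughput curve $V/V'(0)$. Scaling the curve and the costs by a common factor changes neither the equilibria nor the prices, so we may specify an example by giving $V$. The imbalance has a density if $V'$ is continuous and piecewise linear.

\begin{proof}[Proof of Theorem~\ref{floor}]
If $S_2=0$, then $P=\lambda=1$. Assume $S_2>0$, and let $\tau=y/w$ and $K=S_1+S_2$. If $\tau\le1/2$, then (\ref{P}) and $x\le w$ give $P\ge1-\tau^2\ge3/4$ and $\lambda\ge1/2$.

If $\tau>1/2$, then $y>x/2$. Firm 2 can reduce its capacity to a value $s$ with $V(s)=x/2$, which costs less and earns at least $u(x/2,x)=x/4$. Hence
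\begin{equation}\label{withhold}
x^2\le4y(w-y).
\end{equation}
Substituting in (\ref{P}) gives
\[
P\ge h(\tau):=1-\tau+\tfrac12\sqrt{\tau(1-\tau)}.
\]
The function $h$ is decreasing on $[1/2,1]$, with $h(4/5)=2/5$ and $h(2/3)=(2+\sqrt2)/6$. It suffices to show that $\tau$ is at most $4/5$, $2/3$, and $1/2$ in the three parts.

\textit{Part 1.} If $\tau>1/2$, then (\ref{withhold}) and $y\le x$ give $y\le4(w-y)$, that is, $\tau\le4/5$.

\textit{Part 3.} With a density, $V$ is differentiable. Firm 1 does not gain by expanding and firm 2 does not gain by shrinking, so (\ref{rev}) gives
\[
V'(K)\le\gamma_1,\qquad V'(S_2)(w-2y)+yV'(K)\ge\gamma_2x.
\]
These one-sided conditions hold even if $S_1=S_2$. The second forces $V'(S_2)>0$, since $0\le V'(K)\le V'(S_2)$. Together they give
\begin{equation}\label{foc}
V'(S_2)(w-2y)\ge\gamma_2x-\gamma_1y.
\end{equation}
If $\gamma_1\le\gamma_2$, the right side is nonnegative, and so $\tau\le1/2$.

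\textit{Part 2.} Suppose $\tau>2/3$, so that $\pi_1=w-y<y/2$. Let $\xi=\pi_1/S_1$ be the slope of the chord of $V$ over $[S_2,K]$. Concavity gives $V'(S_2)\ge\xi$. By (\ref{foc}),
\[
\gamma_1y\ge V'(S_2)(2y-w)\ge\xi y/2,
\]
so $\gamma_1\ge\xi/2$. Let firm 1 deviate to $s<S_2$ with $V(s)=y/2$. By concavity, $V(S_2+s)\ge y+\xi s$, so its new revenue is at least $y/4+\xi s/2$. It also saves at least $\xi(S_1-s)/2$ in costs. These add up to $y/4+\pi_1/2>\pi_1$, a contradiction.

\textit{Optimality of part 1.} For $0<\kappa<3$ and small $\delta>0$, let
\[
V(t)=\kappa\min\{t/\delta,1\}+\min\{t,2\}.
\]
By (\ref{rev}), $\Pi(t,1)$ equals $1$ for $t\ge1$ and $(\kappa+t)/(\kappa+1)$ for $\delta\le t\le1$. For $t\le\delta$ it is at most $(\kappa+1+\delta)^2/(4(\kappa+1))$, which is below $1$ for small $\delta$. Thus $(1,1)$ is an equilibrium for all small enough $\gamma_1=\gamma_2$. Its average price is $2/(\kappa+2)$, which tends to $2/5$ as $\kappa\to3$.

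\textit{Optimality of part 2.} Choose $(x,y)$ close to $(2\sqrt2,2)$ with
\begin{equation}\label{choice}
y<2,\qquad x^2/4<3y/2-1.
\end{equation}
Let $\kappa=x-1$, $s=y-\kappa$, and $K=1+s$. Since $s$ is close to $3-2\sqrt2$, it lies in $(0,1/2)$. For small $\delta>0$, define $V$ by $V(0)=0$ and
\[
V'(t)=\frac{2\kappa}\delta\Big(1-\frac t\delta\Big)^++\Big[\frac12+\frac{K-t}{2\delta}\Big]_0^1.
\]
Then $V(t)=\kappa+t$ on $[\delta,K-\delta]$, so $V(1)=x$ and $V(s)=y$. Also $V'(K)=1/2$ and $w=V(K)=y+1-\delta/4$. Set
\[
\gamma_1=\tfrac12,\qquad\gamma_2=(1-y/2-\delta/4)/x>0.
\]
We check that $(1,s)$ is an equilibrium for small $\delta$.

Firm 1's payoff is concave on $t\ge s$ and stationary at $t=1$, where it equals $1/2-\delta/4$. On $[\delta,s]$ its revenue is $(\kappa+t)s/y\le s$. On $[0,\delta]$ its revenue is at most $(y+\delta)^2/(4y)$. Both bounds are below $1/2-\delta/4$ for small $\delta$.

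Firm 2's revenue on $[\delta,1]$ is $(\kappa+t)(V(1+t)-\kappa-t)/x$. The second factor is concave and nonincreasing, so the product is concave. Its derivative at $s$ is $\gamma_2$. The revenue is constant for $t\ge1$. Hence $s$ is optimal on $[\delta,\infty)$. As $\delta\to0$, the payoff at $s$ tends to $(y-s(1-y/2))/x$, which exceeds $x/4$ by (\ref{choice}). On $[0,\delta]$ the revenue is at most $(x+\delta)^2/(4x)$, which tends to $x/4$.

The average price tends to $(1+y/x)/(1+y)$ as $\delta\to0$. This tends to $(2+\sqrt2)/6$ as $(x,y)\to(2\sqrt2,2)$.

The optimality of part 3 follows from Theorem~\ref{cheap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cheap}]
Because $B^0$ is unbounded in both directions, a storage of positive capacity has positive expected throughput behind any finite capacity. So $V$ is strictly increasing, and $V'>0$ by concavity. It has a finite limit $M\le\E\sum_t|B^t|$, and
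\[
tV'(t)\le2\big(V(t)-V(t/2)\big)\to0\quad\text{as }t\to\infty.
\]
Let $s_0$ satisfy $V(s_0)=M/2$.

\textit{Limits.} For small $\gamma$, the pair $(0,0)$ is not an equilibrium. In any other pure equilibrium, $V'(S_1+S_2)\le\gamma$. Hence $S_1\to\infty$ and $x,w\to M$ as $\gamma\to0$. Firm 2 could choose $s_0$, so
\[
\frac{y(w-y)}x\ge u(M/2,x)-\gamma s_0\to\frac M4.
\]
This forces $y\to M/2$. The four limits follow from Lemma~\ref{price} and (\ref{P}).

\textit{Existence.} For small $\gamma$, choose $K$ with $V'(K)=\gamma$, and let $w=V(K)$. Then $K\to\infty$ and $\gamma K\to0$ as $\gamma\to0$. The continuous function
\[
H(s)=V'(s)\big(w-2V(s)\big)-\gamma\big(V(K-s)-V(s)\big)
\]
is positive at $s_0/2$ and negative at $s_0$ when $\gamma$ is small. Let $S_2$ be a root between these points, and let $S_1=K-S_2>S_2$. Then $0\le w-2y\le\gamma M/V'(s_0)$, so $y\to M/2$.

For $0<t<S_1$, differentiating (\ref{rev}) and using $H(S_2)=0$ gives
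\begin{align*}
x\Big(\frac{\partial\Pi(t,S_1)}{\partial t}-\gamma\Big)={}&V'(t)\big(V(S_1+t)-V(t)-w+y\big)\\
&+\big(V'(t)-V'(S_2)\big)(w-2y)\\
&+\big(V'(t)-\gamma\big)\big(y-V(t)\big)+V(t)\big(V'(S_1+t)-\gamma\big).
\end{align*}
By concavity, all four terms are nonnegative for $t\le S_2$ and nonpositive for $S_2\le t<S_1$. For $t>S_1$, firm 2's marginal payoff is $V'(S_1+t)-\gamma\le0$. Thus $S_2$ is a best response.

Firm 1's payoff is concave on $t\ge S_2$ and stationary at $S_1$, where it equals $w-y-\gamma S_1\to M/2$. For $t\le S_2$ its revenue is at most $V(2s_0)^2/(4y)$, which tends to $V(2s_0)^2/(2M)<M/2$. Thus $S_1$ is also a best response for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{robust}]
\textit{Part 1.} By dominated convergence, $V(S)/S\to0$ as $S\to\infty$. Large capacities are thus strictly dominated by zero, and all the expectations below are finite. Each firm can replace its realized capacity $S_i$ by the smallest capacity at which $V$ equals $V(S_i)/2$. This does not increase its cost, so
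\begin{equation}\label{halve}
\E[\pi_1+\pi_2]\ge\E\big[u(x/2,y)+u(y/2,x)\big],
\end{equation}
where $x\ge y$ are the two realized values of $V(S_i)$. We claim that, for every capacity pair,
\begin{equation}\label{point}
w\le2\big(u(x/2,y)+u(y/2,x)\big)+\tfrac56(\pi_1+\pi_2).
\end{equation}
The case $x=0$ is trivial. Otherwise, by homogeneity, take $x=1$. Then $\pi_1+\pi_2=(1+y)(w-y)$, and $g(y)=u(1/2,y)+u(y/2,1)$ is given by
\[
g(y)=\frac y2-\frac{y^2}4+\begin{cases}1/2-y,&y\le1/2,\\ 1/2-1/(4y),&y\ge1/2.\end{cases}
\]
This function is concave on each half of $[0,1]$, with values $1/2$, $3/16$, $1/2$ at $y=0,1/2,1$.

Both sides of (\ref{point}) are affine in $w\in[1,1+y]$, so we check the endpoints. At $w=1$, we need $2g(y)+\frac56(1-y^2)\ge1$. This holds at $y=0,1/2,1$, and hence everywhere by concavity on each half. At $w=1+y$, we need $2g(y)\ge(1+y)/6$, which follows from $g\ge3/16$. Taking expectations in (\ref{point}) and using (\ref{halve}) gives $\E w\le\frac{17}6\E[\pi_1+\pi_2]$.

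\textit{Part 2.} Label the firms so that $x=V_1(S_1)\ge y=V_2(S_2)$. By continuity of $V_2$, firm 2 can choose a capacity at most $S_2$ whose stand-alone throughput is $z=\min\{y,x/4\}$. By Lemma~\ref{mono}, firm 1's expected throughput then lies in $[x-2z,x]$ in either dispatch order. Firm 1 secures $x-2z$ by bidding $1$, so its equilibrium bids in this subgame are at least $1-2z/x\ge1/2$. By bidding just below $1/2$, firm 2 secures a revenue arbitrarily close to $z/2\ge y/8$.

Hence $\pi_2\ge y/8$ on the equilibrium path. A bid $p$ earns firm 2 at most $py$, so its bids are almost surely at least $1/8$. Any bid of firm 1 below $1/8$ could then be raised without losing throughput.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
Let $V(t)=\kappa\min\{t,1\}+\min\{t,N\}$ with $\kappa>0$, and let $\gamma_i=1/2$ for all $i$. The corresponding imbalance takes the values $1$ and $N$. Every pricing subgame of this single-period market has a mixed equilibrium \cite[Lemma 1]{TMCP}. Suppose that firms $1,\dots,N-1$ have capacity one and firm $N$ has capacity $t>0$. We show that every price equilibrium has
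\begin{equation}\label{dev}
\pi_N\le\min\{t,1\}.
\end{equation}

First, some firm earns at most its expected throughput when dispatched last. Let $U\le1$ be the highest point of any bid support; the case $U=0$ is trivial. If no firm has an atom at $U$, then some firm has optimal bids tending to $U$, along which its probability of being last tends to one. If a firm has an atom at $U$, it could move ahead of all firms tied there by an arbitrarily small price cut. Since this is not profitable, its expected throughput must almost surely be the same in every position among the tied firms, including the last. The assertion follows in both cases.

Second, $\pi_N\le t\pi_j$ for each $j<N$. Let $\Delta(z)=V(z+1)-V(z)$. Since $V$ is concave and linear between integers, $V(z+t)-V(z)\le t\Delta(z)$ for integers $z\ge0$. Let $L$ be the lowest point of firm $N$'s support, and let $Z$ be the number of firms other than $j$ and $N$ that bid strictly below $L$. A bid $p\ge L$ earns firm $N$ at most $pt\,\E\Delta(Z)$, so $\pi_N\le Lt\,\E\Delta(Z)$. A bid $p<L$ earns firm $j$ at least $p\,\E\Delta(Z)$, so $\pi_j\ge L\,\E\Delta(Z)$.

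When dispatched last, firm $N$ has throughput $\min\{t,1\}$. Since $N\ge3$, any other firm has throughput $\min\{1,(2-t)^+\}$ when dispatched last. Because $t\min\{1,(2-t)^+\}\le\min\{t,1\}$, the two facts above give (\ref{dev}).

At $t=1$, each firm secures revenue $1$ by bidding $1$, and so earns exactly $1$ by (\ref{dev}) and symmetry. Its payoff is $1/2$, whereas a deviation to $t$ yields at most $\min\{t,1\}-t/2\le1/2$. Unit capacities therefore form an equilibrium. The average price is $N/(\kappa+N)$, which is below $\epsilon$ for large $\kappa$.
\end{proof}

\end{document}
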